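# Local SGD with Transverse Noise: A Quadratic Transition and a Cubic Synchronization Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD lets $K$ workers take $H$ steps between model averagings. The Quadratic Synchronization Rule (QSR) of Gu et al. (2024) sets $H\propto\eta^{-2}$ for learning rate $\eta$. It is motivated by a Slow SDE in which local steps strengthen the drift along a manifold of minimizers relative to the diffusion. We show that this diffusion is typically absent: for any smooth model on a finite dataset and almost every choice of sampling weights, gradient noise is orthogonal to every manifold of minimizers. The Slow SDEs of QSR and SGD then trace the same curve.

We determine what $H$ controls in this case as $\eta\to0$, assuming that the curve converges to a compact, nondegenerately attracting manifold of equilibria. First, for any schedule with warmup and decay, averaging succeeds when the sum of *cubed* learning rates per round is held at a polynomially small level, and it fails at a constant level under a geometric nondegeneracy condition. Second, we derive the long-horizon limit of Local SGD for $H=\eta^{-\gamma}$ and every $1<\gamma<3$. It has a transition exactly at QSR. With label noise and $\gamma<2$, synchronization performs gradient ascent on the log-determinant of the Hessian among the flattest minimizers. In a quadratic network, this selects a minimax-optimal predictor while parallel SGD stays at the gradient flow solution.

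## 1 Introduction

Data parallel training pays for communication at every step. Local SGD (Stich, 2019) lowers this cost by averaging the workers' models only once every $H$ steps. The period $H$ also affects which solution is found, and a well-chosen $H$ can raise test accuracy (Lin et al., 2020).

The leading explanation uses the Slow SDE of Li et al. (2022), which describes motion along a manifold of minimizers over $O(\eta^{-2})$ steps. Gu et al. (2023) derived this SDE for Local SGD with $H=\beta/\eta$. Gu et al. (2024) proposed QSR, $H=(\alpha/\eta)^2$ with small $\alpha$, and showed that it multiplies the drift by $K$ while leaving the diffusion unchanged.

That work leaves three matters open. The same SDE arises from $H=\beta/\eta$ as $\beta\to\infty$, so it does not single out the exponent 2. A cubic rule, which the theory does not cover, sometimes beats QSR in their experiments. Finally, their analysis freezes the learning rate, and they ask for a rule suited to schedules that decay quickly within one round.

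**Our Contributions.** We address these questions for plain Local SGD on a fixed smooth problem as $\eta\to0$.

1. The diffusion term of the Slow SDE vanishes for almost all sampling weights, and for almost all regression labels (Theorem 3.1). We call such noise *transverse*. The results below assume transverse noise and a compact, nondegenerately attracting manifold $Z$ of equilibria of the remaining drift.
2. The limit on the length of a round is set by $\rho=\sum_{t\in\text{round}}\eta_t^3$. For $\eta^{2-\kappa}\le\rho\le\eta^\kappa$, the excess loss stays $\tilde O(\eta+\rho^2)$ over any polynomial horizon. If $Z$ lies on a sphere and an explicit matrix $D$ does not vanish, a matching lower bound holds for the displacement caused by averaging (Theorem 3.2).
3. One SDE on $Z$ describes Local SGD for all $\eta^{-1-\kappa}\le H\le\eta^{-3+\kappa}$, over horizons of up to order $\eta^{-3}$ steps (Theorem 3.3). QSR is the scaling at which the drift caused by synchronization and the motion caused by local steps have the same order.
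4. In wide quadratic networks with label noise, the Slow SDEs of SGD and QSR are both zero. Yet from a full-rank initialization, QSR with small $\alpha$ approximately solves a log-determinant maximization problem, while parallel SGD at the same learning rate barely leaves the gradient flow solution (Theorem 4.1).

## 2 Our Method: Cubic Synchronization Rule

**Local SGD.** Let $\xi$ denote a local minibatch, including any label noise. Write $g_\xi=\nabla\ell(\cdot;\xi)$ and $\mathcal L=\mathbb E\,\ell(\cdot;\xi)$. In round $s$, each of $K$ workers starts from the global iterate $\bar\theta^{(s)}$ and runs
$$\theta_{t+1}=\theta_t-\eta_t\,g_{\xi_t}(\theta_t).$$
All minibatches are i.i.d. The mean of the $K$ final iterates is $\bar\theta^{(s+1)}$.

**Cubic Synchronization Rule.** Given a budget $\rho$, the workers synchronize as soon as
$$\sum_{t\in\text{current round}}\eta_t^3\ \ge\ \rho .$$
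A final incomplete round is merged into the preceding one. We call this sum the *mass* of the round, and write CSR$(\rho)$ for any deterministic division into rounds with masses in $[\rho,3\rho]$. At a constant learning rate, period $H$ is CSR$(H\eta^3)$.

**Warmup and Fast Decay.** A schedule is *admissible* if $0\le\eta_t\le\eta$, $\sum_t|\eta_{t+1}-\eta_t|\le2\eta$, and it has at most $\eta^{-p}$ steps for a fixed $p$. This covers warmup followed by cosine, linear or step decay. The learning rate may change by any factor within a round. We write $T_j(t)=\sum_{i<t}\eta_i^j$.

## 3 Theoretical Analysis of Synchronization Rules

**Setup.** We work near a manifold of minimizers, as in Li et al. (2022).

**Assumption 3.1.** The losses $\ell(\cdot;\xi)$ are $C^\infty$, and each derivative is bounded on compact sets uniformly in $\xi$. The set $\Gamma$ is a smooth embedded manifold of local minimizers of $\mathcal L$ with common value $\mathcal L^*$, and $\ker\nabla^2\mathcal L(\zeta)=T_\zeta\Gamma$ for $\zeta\in\Gamma$.

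**Assumption 3.2 (Transverse noise).** For all $\zeta\in\Gamma$ and all $\xi$, we have $g_\xi(\zeta)\perp T_\zeta\Gamma$.

Assumption 3.2 is familiar for interpolating models with label noise. Our first theorem shows that it holds generically, without interpolation.

**Theorem 3.1 (Noise is generically transverse).** *Let $\mathcal L_q=h_0+\sum_{i=1}^m q_ih_i$ with smooth $h_i$. For almost every $q\in\mathbb R^m$, the functions $h_1,\dots,h_m$ are locally constant on every manifold of local minimizers of $\mathcal L_q$, and constant on the set of global minimizers. In particular, Assumption 3.2 holds on every such manifold in the following cases.*

1. *There are finitely many smooth per-sample losses, and the sampling distribution lies outside a null subset of the simplex.*
2. *Sampling is uniform, the per-sample losses are $\frac12\|F_i(\theta)-y_i\|^2+\mathrm{Reg}(\theta)$ with smooth $F_i$ and $\mathrm{Reg}$, and the labels lie outside a null set.*

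*Also, for almost every weight decay coefficient, the global minimizers lie on a sphere about the origin.*

**The Slow SDE becomes an ODE.** Let $\Phi(\theta)$ be the limit of the gradient flow started at $\theta$. On $\Gamma$, put $\Sigma=\mathbb E\,g_\xi g_\xi^\top$. Under Assumption 3.2 the Slow SDE for QSR reduces to
$$\dot\zeta=b(\zeta),\qquad b=\tfrac12\partial^2\Phi[\Sigma].$$
For parallel SGD it reduces to $\dot\zeta=b(\zeta)/K$. The two methods therefore visit the same minimizers at this order. To tell them apart, we study what happens after this ODE has converged.

**Assumption 3.3.** $Z\subset\Gamma$ is a compact smooth manifold of zeros of $b$. At each $z\in Z$, the linearization $J=\partial b(z)$ on $T_z\Gamma$ has $\dim\Gamma-\dim Z$ eigenvalues with negative real part. The case $Z=\Gamma$ is allowed.

By *label noise* we mean that $\Sigma=\sigma^2\nabla^2\mathcal L$ on $\Gamma$ for some $\sigma>0$. Then $b=-\frac{\sigma^2}{4}\nabla_\Gamma\operatorname{tr}\nabla^2\mathcal L$, and $Z$ is a nondegenerate manifold of locally flattest minimizers.

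Let $\psi_s$ be the flow of $b$, and set $\Psi=\lim_{s\to\infty}\psi_s$ and $\Pi=\Psi\circ\Phi$. The *basin* $\mathcal W$ is the open set where $\Pi$ exists and lies in $Z$. Outside $\mathcal W$, we set $\Pi$ equal to a fixed point of $Z$.

From now on Assumptions 3.1–3.3 hold, $\kappa\in(0,1)$ is fixed, and $\bar\theta^{(0)}$ lies in a fixed compact subset of $\mathcal W$. Constants may depend on these data and on $K$ and $p$. They do not depend on $\eta$, $\rho$, $H$ or the schedule. The notation $\tilde O$ hides powers of $\log(1/\eta)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\eta^j)$ for every $j$.

**How long can a round be?** A worker fluctuates at distance $\sqrt\eta$ from $\Gamma$, with covariance about $\eta V$. At that distance its gradient noise has a tangential part of size $\sqrt\eta$. This produces a covariance of about $\eta^3D$ per step along $Z$. The matrices $V$ and $D$ are defined in Appendix B.1.

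**Theorem 3.2 (Cubic rule).** *Consider an admissible schedule.*

1. *Run CSR$(\rho)$ with $\eta^{2-\kappa}\le\rho\le\eta^\kappa$, and put $\varepsilon=\sqrt\rho+\eta/\sqrt\rho$. W.o.p., for all $s\ge1$,*
$$\|\bar\theta^{(s)}-\Phi(\bar\theta^{(s)})\|=\tilde O(\sqrt\eta+\rho),\qquad \mathcal L(\bar\theta^{(s)})-\mathcal L^*=\tilde O(\eta+\rho^2).$$
*Moreover, let $\bar\theta^{(s)}$ be formed at step $t$. It lies within $\tilde O(\varepsilon)$ of $\psi_{T_2(t)}(\Phi(\bar\theta^{(0)}))$ if $T_2(t)\le\log^2(1/\eta)$, and within $\tilde O(\varepsilon)$ of $Z$ otherwise.*

2. *Suppose $K\ge2$, $Z\subset\{\|\theta\|=r\}$, and $D\ne0$ everywhere on $Z$. There is $c>0$ such that after a single round of any mass $\rho\ge\sqrt\eta$,*
$$\mathbb E\,(r-\|\bar\theta^{(1)}\|)_+\ \ge\ c\min\{\rho,1\}-\tilde O(\sqrt\eta).$$

Suppose in part 2 that $\Gamma$ is the set of all global minimizers and lies on the same sphere. Then $\mathcal L-\mathcal L^*\ge c(r-\|\theta\|)_+^2$. Hence the expected excess loss is $\Omega(\min\{\rho,1\}^2)$ for $\rho\ge\eta^{1/2-\kappa}$, and the $\rho^2$ term in part 1 is sharp up to logarithms. Section 4.2 gives a criterion for $D\neq0$ and an example.

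**Which minimizer is selected?** Now let the learning rate be constant, and put $\tau=H\eta^2$. For QSR, $\tau=\alpha^2$.

**Definition 3.1 (Long-horizon SDE for Local SGD).** Let $z(t)\in Z$ start at $\Pi(\bar\theta^{(0)})$ and solve
$$dz=\underbrace{\sqrt{\tfrac{\tau}{K(1+\tau)}}\;D^{1/2}\,d\mathbf B_t}_{\text{(a) diffusion}}+\underbrace{\tfrac{\tau}{1+\tau}\,\mu_\tau\,dt}_{\text{(b) drift accrued per step}}\ \underbrace{-\ \tfrac{K-1}{2K(1+\tau)}\,\partial^2\Pi[V]\,dt}_{\text{(c) drift accrued per synchronization}}.\tag{1}$$
Here $\mathbf B$ is a standard Brownian motion. The field $\mu_\tau$ is defined in Appendix B.1. It is bounded uniformly in $\tau$ and converges as $\tau\to\infty$.

**Theorem 3.3 (Weak approximation).** *Let $\eta^{-1-\kappa}\le H\le\eta^{-3+\kappa}$ and $\delta^2=\eta+H\eta^3$. For every $T>0$ and every smooth $f$,*
$$\max_{s\le T/\delta^2}\Big|\mathbb Ef\big(\Pi(\bar\theta^{(s)})\big)-\mathbb Ef\big(z(s\delta^2)\big)\Big|=\tilde O\Big((H\eta)^{-1/2}+(H\eta^3)^{1/2}\Big),$$
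*with constants depending also on $T$ and $f$. Under label noise, term (c) equals*
$$\frac{(K-1)\sigma^2}{8K(1+\tau)}\ \nabla_Z\log{\det}^+\nabla^2\mathcal L\ dt,\tag{2}$$
*where $\det^+$ is the product of the nonzero eigenvalues.*

**Interpretation of the SDE.** Gradient flow lines are curved, so a centered fluctuation away from $\Gamma$ shifts the mean of $\Phi$. Under label noise, this shift lowers the log-determinant. Averaging removes a fraction $1-1/K$ of the fluctuation's variance, and with it the same fraction of the shift. Each synchronization thus acts as an ascent step of size $\Theta(\eta)$, whatever the length of the round. Terms (a) and (b) instead accumulate at rate $\eta^3$ per step. The two effects balance when $H\eta^3\asymp\eta$, which is QSR.

**Comparison of different scalings.** For $H\asymp\eta^{-\gamma}$ and $K\ge2$, the theorems give the following picture.

| Exponent | Time scale in steps | Behavior on $Z$ |
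|---|---|---|
| $1<\gamma<2$ | $\eta^{-1-\gamma}$ | deterministic flow (c) |
| $\gamma=2$ (QSR) | $\eta^{-3}$ | terms (a), (b) and (c), weighted by $\alpha$ |
| $2<\gamma<3$ | $\eta^{-3}$ | terms (a) and (b) |
| $\gamma\ge3$ | one round | the average leaves $Z$, under the hypotheses of Theorem 3.2(2) |

Parallel SGD has the same $Z$ and $\Pi$, and needs $\Omega(\eta^{-3})$ steps to move along $Z$ (Lemma B.5). For $1<\gamma<2$, wherever (c) is nonzero, two workers already move along $Z$ polynomially faster than parallel SGD does.

## 4 Examples

### 4.1 Synchronization Selects the Predictor

Consider the network $x\mapsto\|W^\top x\|^2=x^\top Mx$, where $W\in\mathbb R^{d\times m}$, $m\ge d$ and $M=WW^\top$. The inputs $x_1,\dots,x_n$ span $\mathbb R^d$ and form the rows of $X$. We train with the square loss, adding fresh noise $\pm\sigma_0$ to each sampled label $y_i$.

Let $\Gamma$ be the set of interpolating weights, which is compact. Assume that it is nonempty and that the $n$ gradients $2x_ix_i^\top W$ are linearly independent on it. By Sard's theorem, independence holds for almost every $y$.

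The nonzero Hessian eigenvalues on $\Gamma$ are those of $\frac4n(XX^\top)\circ(XMX^\top)$, where $\circ$ is the entrywise product. Their sum $\frac4n\sum_i\|x_i\|^2y_i$ is constant. So $b=0$ and $Z=\Gamma$, and the Slow SDEs of SGD and QSR predict no motion. Define
$$\mathcal S=\{M\succeq0:\ x_i^\top Mx_i=y_i\ \ \forall i\},\qquad \mathcal D(M)=\log\det\big[(XX^\top)\circ(XMX^\top)\big].$$

**Theorem 4.1.** *Fix $K\ge2$, $\epsilon_0>0$ and an initialization $W_0\in\mathcal W$ of rank $d$. There are $T,\alpha_0>0$ such that, for all small $\eta$ and all $\eta^{-1-\kappa}\le H\le(\alpha_0/\eta)^2$, each of the following holds with probability at least $1-\epsilon_0$.*

1. *After $\lfloor T/\eta\rfloor$ rounds of Local SGD, $WW^\top$ is within $\epsilon_0$ of a global maximizer of $\mathcal D$ on $\mathcal S$.*
2. *After the same number of steps at the same learning rate, parallel SGD with any batch size is within $\epsilon_0$ of $\Phi(W_0)$.*

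*Suppose further that $n=d$, all $y_i>0$, and all $\langle x_i,x_j\rangle\ne0$. Then the independence assumption is automatic, and the maximizer $M^\circ$ is unique. Define the worst-case test error over consistent teachers by*
$$\mathrm{Risk}(M)=\sup_{M^*\in\mathcal S}\ \mathbb E_{x\sim N(0,X^\top X/n)}\big(x^\top(M-M^*)x\big)^2 .$$
*Every $M\in\mathcal S$ satisfies*
$$\mathrm{Risk}(M)\ \ge\ \mathrm{Risk}(M^\circ)+\tfrac{2}{n^2}\|X(M-M^\circ)X^\top\|_F^2 .$$

In this last setting, QSR with small $\alpha$ approaches the unique minimax interpolant from every full-rank initialization in the basin. Parallel SGD keeps the excess risk of the gradient flow solution. The guarantee is a worst-case one: for a particular teacher, the bias can also hurt.

### 4.2 Averaging Fails at the Cubic Scale

A rotational symmetry, such as that of a product of two weight matrices, gives a simple criterion for $D\neq0$.

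**Proposition 4.2.** *Assume label noise or $Z=\Gamma$. Suppose every $\ell(\cdot;\xi)$ is invariant under $\theta\mapsto e^{t\Omega}\theta$, where $\Omega$ is skew-symmetric. If $\Sigma\Omega\Sigma\ne0$ at $z\in Z$, then $D(z)\ne0$.*

**Corollary 4.3.** *Train $x\mapsto W_1W_2^\top x$, with $W_1,W_2\in\mathbb R^{d\times d}$ and $d\ge2$, using the square loss on fresh samples $(x,x+e)$. Here $x$ and $e$ are independent and uniform on $\{\pm1\}^d$. Let $K\ge2$, and start in the basin of $Z=\{W_1=W_2\in O(d)\}$. Under CSR$(\rho)$ with $\eta^{2-\kappa}\le\rho\le\eta^\kappa$, the excess test loss is w.o.p. $\tilde O(\eta+\rho^2)$. After one round of mass $\rho\ge\eta^{1/2-\kappa}$, its expectation is $\Omega(\min\{\rho,1\}^2)$.*

## 5 Discussions and Future Directions

Under transverse noise and Assumption 3.3, the exponents 2 and 3 play different roles. At exponent 2, synchronization stops dominating the choice among the equilibria in $Z$. At exponent 3, averaging can stop working.

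These statements concern a fixed problem as $\eta\to0$, and we report no experiments. At practical learning rates, nearly flat directions may carry tangential noise, so the theorems do not say which rule gives better ImageNet accuracy. Theorem 3.1 also allows exceptional weights and labels, which may include uniform sampling with one-hot labels. Momentum, AdamW, and slow flows that do not settle on nondegenerate equilibria remain to be treated.

## A Additional Related Works

**Selecting $H$.** The closest results are those of Gu et al. (2023, 2024), which cover $O(\eta^{-2})$ steps. The extra drift in Gu et al. (2023) contains the factor $1-(1-e^{-x})/x$, with $x$ proportional to $H\eta$. Formally keeping its $-1/x$ part gives our term (c), although their theorem requires $H\eta$ to stay fixed. Recent work studies outer optimizers in high dimension (Agarwala, 2026), adaptive periods (He et al., 2026), and the alignment of worker disagreement with sharp directions (Dimlioglu et al., 2026).

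**Noise near a manifold of minimizers.** The label noise drift is due to Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022). The last of these builds on Katzenberger (1991), and also finds a log-determinant drift, of the opposite sign, for isotropic noise. Shalova et al. (2024) show that the time scale depends on the structure of the noise. Pashakhanloo and Koulakov (2023) identified the mechanism behind $D$, and its $\eta^3$ rate, by a formal calculation for one two-layer linear network. We use the single-worker limit as a tool for studying repeated averaging.

**Techniques.** We use perturbed test functions (Papanicolaou et al., 1977) and exponential drift bounds (Hajek, 1982). Theorem 3.1 applies the classical envelope argument of convex analysis. The global optimality argument in Theorem 4.1 is of a kind familiar from matrix factorization (see Li et al., 2021).

## B Supplementary Materials for Section 3

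### B.1 Missing Definitions and Preliminaries

Throughout, $C^\infty$ bounds mean bounds on each derivative over compact sets.

**Preliminary Lemma B.1.** *Let $v$ be a smooth vector field with flow $\chi_s$. Let $N$ be an embedded manifold of zeros of $v$, at each of which $\partial v$ has $\operatorname{codim}N$ eigenvalues with negative real part. Then the basin of $N$ is open, and on it $\chi_s$ converges exponentially in $C^\infty$ to a smooth map $\pi$. The operator*
$$\mathcal Rh=\int_0^\infty(h\circ\chi_s-h\circ\pi)\,ds$$
*is continuous on $C^\infty$. It satisfies $\mathcal Rh|_N=0$ and $v\cdot\nabla\mathcal Rh=h\circ\pi-h$.*

*Proof.* The generalized principle of linearized stability (Prüss et al., 2009) states that orbits starting near a point of $N$ stay near it and converge to a point of $N$ at a uniform exponential rate. This gives openness and exponential convergence in $C^0$. It also lets us work in one chart. Smoothness of $\pi$ is due to Falconer (1983), and we include an argument that gives the rate.

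The zero eigenvalue of $\partial v(\pi(x))$ is semisimple, so $e^{s\partial v(\pi(x))}$ is bounded. Since $\partial v(\chi_s(x))-\partial v(\pi(x))$ is integrable, Grönwall's inequality bounds the propagator of the variational equation between any two times. By induction, higher derivatives of $\chi_s$ grow at most polynomially in $s$.

Apply the interpolation inequality $\|w\|_{C^k}\le C\|w\|_{C^0}^{1/2}\|w\|_{C^{2k}}^{1/2}$ on a ball to $w=\chi_{s+s'}-\chi_s$, with $s'\in[0,1]$. This gives exponential convergence in $C^k$. The claims about $\mathcal R$ follow, using $v\cdot\nabla(h\circ\chi_s)=\partial_s(h\circ\chi_s)$. ∎

Write $\varphi_s$ for the gradient flow. Let $\mathcal R_1$ be this operator for $\varphi_s$ on $\mathcal W$, and $\mathcal R_2$ the one for $\psi_s$ on $\Gamma\cap\mathcal W$.

**Preliminary Lemma B.2** (Oleinik; see Stroock and Varadhan, 1979, §3.2). *Consider a second-order operator on a compact manifold with smooth coefficients, positive semidefinite second-order part and no zeroth-order term. It generates a unique diffusion. On bounded time intervals its semigroup maps bounded subsets of $C^\infty$ to bounded subsets, uniformly over coefficients that are bounded in $C^\infty$.*

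The cited statement is for Euclidean space. To apply it to $Z$, extend the coefficients by nearest-point projection and a cutoff. The extended operator maps $\operatorname{dist}(\cdot,Z)^2$ to a function that is $O(\operatorname{dist}(\cdot,Z)^2)$ near $Z$, so the diffusion stays on $Z$.

**One-step expansion.** Put $\mathcal A_jh=\frac{(-1)^j}{j!}\mathbb E\,\partial^jh[g_\xi^{\otimes j}]$. On compact sets,
$$\mathbb E\,h(\theta-\eta g_\xi(\theta))=\big(h+\eta\mathcal A_1h+\eta^2\mathcal A_2h+\eta^3\mathcal A_3h\big)(\theta)+O(\eta^4).\tag{3}$$
At a point of $\Gamma$, let $Q=\nabla^2\mathcal L$, let $P$ be the orthogonal projection onto the tangent space, and let $P_\perp=I-P$. Then $\partial\Phi=\lim_se^{-sQ}=P$, so $\partial\Phi\,g_\xi=0$ on $\Gamma$. Differentiating $\Phi\circ\Phi=\Phi$ twice along $g_\xi$ shows that $b$ is tangent to $\Gamma$. For smooth $k$ on $\Gamma\cap\mathcal W$, the chain rule gives
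$$\mathcal A_1(k\circ\Phi)=0\ \text{ on }\mathcal W,\qquad \mathcal A_2(k\circ\Phi)=b\cdot\nabla k\ \text{ on }\Gamma\cap\mathcal W.\tag{4}$$

**Coefficients.** The field $u_\xi=\partial\Phi\,g_\xi$ has mean zero everywhere and vanishes on $\Gamma$. For $z\in Z$, its derivative $N_\xi=\partial u_\xi(z)$ has mean zero and takes values in $T_z\Gamma$. Define
$$V=\int_0^\infty e^{-sQ}\Sigma e^{-sQ}ds,\qquad \Lambda=\mathbb E[N_\xi VN_\xi^\top],$$
$$C_\tau=\int_0^\tau e^{sJ}\Lambda e^{sJ^\top}ds,\qquad D=\partial\Pi\,\Lambda\,\partial\Pi^\top,$$
$$\mu=\mathcal A_2\mathcal R_1\mathcal A_2\Pi+\mathcal A_3\Pi,\qquad \mu_\tau=\mu-\tfrac{K-1}{2K\tau}\,\partial^2\Pi[C_\tau].$$
The integral defining $V$ converges because $P\Sigma=0$. By Lemma B.1, $C_\tau/\tau$ is bounded in $C^\infty(Z)$ and tends to $D$ as $\tau\to\infty$. Since $\partial\Pi(z)=\lim_se^{sJ}P$,
$$\partial\Pi\,(V+C_\tau)\,\partial\Pi^\top=\tau D.\tag{5}$$

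**Lemma B.3** (cf. Li et al., 2022). *We have $b=-\frac12P\nabla^3\mathcal L[V]$. Under label noise, $b=-\frac{\sigma^2}4\nabla_\Gamma\operatorname{tr}Q$, the map $\partial\Pi(z)$ is the orthogonal projection onto $T_zZ$, and $\partial^2\Pi[V]=-\frac{\sigma^2}{4}\nabla_Z\log\det^+Q$.*

*Proof.* Differentiate $\partial\Phi\,\nabla\mathcal L=0$ twice at a point of $\Gamma$. For symmetric $S$, this gives
$$\partial^2\Phi[QS+SQ]=-P\nabla^3\mathcal L[S].$$
Taking $S=V$ proves the first claim, since $QV+VQ=\Sigma$.

Under label noise, $V=\frac{\sigma^2}2P_\perp$. As $Q$ has constant rank on $\Gamma$, we have $P\nabla^3\mathcal L[P_\perp]=\nabla_\Gamma\operatorname{tr}Q$ and $P\nabla^3\mathcal L[Q^+]=\nabla_\Gamma\log\det^+Q$. The first identity gives $b$. Hence $J$ is symmetric, and $\lim_se^{sJ}P$ is the orthogonal projection onto $\ker J=T_zZ$. Finally, $\partial^2\Pi[V]=\partial\Pi\,\partial^2\Phi[V]$ because $PV=0$. Take $S=\frac{\sigma^2}{4}Q^+$. ∎

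**Concentration.** We use Azuma's inequality in the following form. If martingale increments have predictable bounds $c_t$, then for deterministic $v$, w.o.p. the inequality $\sum c_t^2\le v$ implies that their sum is $\tilde O(\sqrt v)$. All union bounds below involve polynomially many events.

### B.2 Proof for Theorem 3.1

For a closed ball $E$ with rational center and radius, $m_E(q)=\min_E\mathcal L_q$ is finite and concave. It is therefore differentiable outside a null set (Rockafellar, 1970, Theorem 25.5). Fix $q$ outside the countable union of these null sets.

If $\theta$ minimizes $\mathcal L_q$ on $E$, then $h(\theta)=(h_1,\dots,h_m)(\theta)$ is a supergradient of $m_E$ at $q$. Thus $h(\theta)=\nabla m_E(q)$ for every such $\theta$.

Let $\zeta$ lie on a manifold of local minimizers. Choose $E$ with $\zeta$ in its interior such that $\zeta$ minimizes $\mathcal L_q$ on $E$. The function $\mathcal L_q$ is locally constant on a manifold of critical points. So nearby points of the manifold also minimize it on $E$, and have the same value of $h$. For two global minimizers, take $E$ containing both.

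For case 1, write $\mathcal L=\ell_n+\sum_{i<n}q_i(\ell_i-\ell_n)$. The differences $\ell_i-\ell_n$ and $\mathcal L$ are locally constant, hence so is each $\ell_i$. For case 2, the labels enter linearly up to an additive constant. So each $F_i$ is locally constant, and then so is $\mathrm{Reg}$. In both cases every per-sample gradient, and hence every minibatch gradient, is orthogonal to the manifold. For weight decay, take $h_1=\frac12\|\theta\|^2$. ∎

### B.3 Proof for Theorem 3.2

**Proof outline.** We first show that, during one round, every worker stays close to the same orbit of $\psi$. Averaging then causes only a second-order error. For the lower bound, we identify the motion of one worker along $Z$.

Put $\nu(\theta)=\theta-\Phi(\theta)$, $\nu_t=\nu(\theta_t)$ and $\delta=\sqrt{\eta+\rho}$. For $\eta^{2-\kappa}\le\rho\le\eta^\kappa$,
$$\delta^2\le2\sqrt\rho,\qquad \delta\le\varepsilon=\delta^2/\sqrt\rho\le2\eta^{\kappa/2}.$$
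Also put $U_{s,\xi}=\partial(\psi_s\circ\Phi)\,g_\xi$. This field has mean zero, vanishes on $\Gamma$, and is bounded in $C^\infty$ uniformly in $s\geq 0$ and $\xi$.

**Lemma B.4 (One round).** *Run one worker for $n$ admissible steps from a point of a compact set $\mathcal K\subset\mathcal W$. Suppose $T_3(n)\le3\rho$, where $\eta^{2-\kappa}\le\rho\le\eta^\kappa$. W.o.p. the iterates stay in a compact subset of $\mathcal W$ depending only on $\mathcal K$, and for all $j\le n$,*
$$\|\nu_j\|\le C\|\nu_0\|e^{-cT_1(j)}+\tilde O(\sqrt\eta),\tag{6}$$
$$\Phi(\theta_j)=\psi_{T_2(j)}(\Phi(\theta_0))-\sum_{t<j}\eta_t\,U_{T_2(j)-T_2(t+1),\,\xi_t}(\theta_t)+\tilde O(\delta^2),\tag{7}$$
$$\|\Phi(\theta_j)-\psi_{T_2(j)}(\Phi(\theta_0))\|=\tilde O(\sqrt\rho+\sqrt\eta\,\|\nu_0\|).\tag{8}$$

*Proof.* Let $\mathcal K_1$ be the closure of $\{\varphi_s(\theta),\psi_s(\Phi(\theta)):\theta\in\mathcal K,\ s\ge0\}$. By Lemma B.1 it is a compact subset of $\mathcal W$. Choose $r_0$ so that its closed $2r_0$-neighborhood lies in $\mathcal W$. Stop the process when it leaves the $r_0$-neighborhood. We prove the estimates up to and including the stopping time, and then show that stopping does not occur.

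*Step 1: distance to $\Gamma$.* Let $a=\mathcal R_1\|\nu\|^2$. It is smooth, nonnegative and zero on $\Gamma$, so $a\le C\|\nu\|^2$ and $\|\nabla a\|\le C\|\nu\|$. Since $\|\nabla\mathcal L\|\le C\|\nu\|$, we have $\|\nu\circ\varphi_s\|\ge e^{-Cs}\|\nu\|$, and so $a\ge c\|\nu\|^2$. Also $\langle\nabla a,\nabla\mathcal L\rangle=\|\nu\|^2$. Hence $a_t=a(\theta_t)$ satisfies
$$a_{t+1}\le(1-2c\eta_t)a_t+C\eta_t^2+M_t,\qquad |M_t|\le C\eta_t\sqrt{a_t},\tag{9}$$
with martingale differences $M_t$. For $0\le\lambda\le c'/\eta$, Hoeffding's lemma gives
$$\mathbb E[e^{\lambda a_{t+1}}\mid\theta_t]\le\exp\big(\lambda(1-c\eta_t)a_t+C\lambda\eta_t^2\big).$$
Iterate backward with $\lambda_j=c'/\eta$ and $\lambda_t=(1-c\eta_t)\lambda_{t+1}$. We have $\sum_t\lambda_{t+1}\eta_t^2\le\eta\lambda_j/c=O(1)$. So the expectation of $e^{\lambda_ja_j}$ over paths not stopped before $j$ is at most $C\exp(\lambda_je^{-cT_1(j)}a_0)$. Markov's inequality gives (6).

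*Step 2: accumulated noise.* By Step 1, w.o.p. $a_t\le\bar a:=C\|\nu_0\|^2+\tilde O(\eta)$ for all $t$. Multiply (9) by $\eta_t$ and sum by parts, using the variation bound on the schedule:
$$2c\sum_t\eta_t^2a_t\le3\eta\bar a+C\rho+\sum_t\eta_tM_t .$$
The last sum is $\tilde O(\sqrt{\eta\rho\bar a})$ by Azuma's inequality. As $\eta^2\le\rho$, we obtain
$$\sum_t\eta_t^2\|\nu_t\|^2=\tilde O(\rho+\eta\|\nu_0\|^2).\tag{10}$$

*Step 3: motion along $\Gamma$.* For smooth $k$, set $k^{[\eta]}=k\circ\Phi+\eta\,\mathcal R_1\mathcal A_2(k\circ\Phi)$. By (3), (4) and Lemma B.1,
$$k^{[\eta_t]}(\theta_{t+1})-k^{[\eta_t]}(\theta_t)=\eta_t^2(b\cdot\nabla k)(\Phi(\theta_t))-\eta_t\,\partial(k\circ\Phi)g_{\xi_t}(\theta_t)+M_t'+O(\eta_t^3),$$
where $M'_t=O(\eta_t^2)$ is a martingale difference.

Apply this with $k=k_{t+1}$, where $k_t=\psi_{T_2(j)-T_2(t)}$. These maps are bounded in $C^\infty$, and
$$k_t=k_{t+1}+\eta_t^2\,b\cdot\nabla k_{t+1}+O(\eta_t^4)\quad\text{in }C^\infty .$$
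So the $\eta_t^2$ drift cancels when we telescope $k_t^{[\eta_t]}(\theta_t)$. The corrections at the two endpoints and the changes of $\eta_t$ contribute $O(\eta)$. The cubic remainders contribute $O(\rho)$, and $\sum M_t'=\tilde O(\sqrt{\eta\rho})$. This proves (7). Since $\|U_{s,\xi}\|\le C\|\nu\|$, Azuma's inequality and (10) give (8).

*Step 4: no stopping.* Choose a constant $T_0$ such that the first term of (6) is below $r_0/2$ when $T_1(j)\ge T_0$. For such $j$, (6) and (8) put $\theta_j$ within $r_0/2+o(1)$ of $\mathcal K_1$. For $T_1(j)\le T_0$, the inequalities of Azuma and Grönwall give $\|\theta_j-\varphi_{T_1(j)}(\theta_0)\|=\tilde O(\sqrt\eta)$. So w.o.p. the process is never stopped. ∎

*Proof of Theorem 3.2(1).* Take the union of a compact neighborhood of $Z$ in $\Gamma\cap\mathcal W$ and the $\Phi$-image of the initial set. Let $\mathcal Y$ be the closure of its forward $\psi$-orbit. Let $\mathcal K\subset\mathcal W$ be a compact neighborhood of $\mathcal Y$ that contains the initial set.

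Consider a round starting at $\bar\theta^{(s)}\in\mathcal K$. Over this round,
$$\sum\eta_t\ge\rho/\eta^2\ge\eta^{-\kappa},\qquad \tau_s:=\sum\eta_t^2\ge\rho/\eta.$$
By (6) and (8), the final iterates $\theta^1,\dots,\theta^K$ satisfy $\|\nu(\theta^k)\|=\tilde O(\sqrt\eta)$ and lie within $\tilde O(\delta)$ of one another. Expand $\Phi$ about their mean. The linear terms cancel, so
$$\Phi(\bar\theta^{(s+1)})=\tfrac1K\sum_k\Phi(\theta^k)+\tilde O(\delta^2).$$
Therefore $\|\nu(\bar\theta^{(s+1)})\|=\tilde O(\sqrt\eta+\rho)$, with constants depending only on $\mathcal K$. The loss bound follows.

Write $\zeta_s=\Phi(\bar\theta^{(s)})$. By (8), the error $\|\zeta_{s+1}-\psi_{\tau_s}(\zeta_s)\|$ is $\tilde O(\delta)$ for $s=0$ and $\tilde O(\sqrt\rho)$ for $s\ge1$.

Group the rounds into blocks of $s_0=\lceil(\eta/\rho)\log^2(1/\eta)\rceil$. The maps $\psi_s\circ\Phi$ are Lipschitz on $\mathcal K$ uniformly in $s$. By telescoping, within a block $\zeta_s$ stays within
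$$\tilde O(\delta+s_0\sqrt\rho)=\tilde O(\varepsilon)$$
of the exact $\psi$-orbit of the block's first point. If that point is the initial one or is close to $Z$, this orbit lies in $\mathcal Y$. By induction, every round of the block then starts in $\mathcal K$.

A full block lasts for flow time at least $\log^2(1/\eta)$, so it ends within $\tilde O(\varepsilon)$ of $Z$. Thus the argument applies to the next block with the same constants. Since $\psi_s$ fixes $Z$ and is uniformly Lipschitz, all later blocks stay within $\tilde O(\varepsilon)$ of $Z$. ∎

We can apply this argument with $K=1$ and artificial rounds of mass about $\eta$. If the total mass is below $\eta$, we use Lemma B.4 directly. We conclude that a single worker stays w.o.p. in a fixed compact subset of $\mathcal W$ throughout any admissible schedule. It is within $\tilde O(\sqrt\eta)$ of $Z$ whenever $T_3(t)>\eta\log^2(1/\eta)$.

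When taking expectations below, we cut off test functions outside a neighborhood of the relevant compact set. This changes the estimates by less than any power of $\eta$.

**Lemma B.5 (Test functions).** *Let $\mathcal Gf=\langle\mu,\nabla f\rangle+\frac12\langle D,\nabla^2f\rangle$ on $Z$. This depends only on $f|_Z$. There are $F_1,F_2\in C^\infty(\mathcal W)$, linear and continuous in $f\in C^\infty(Z)$, such that $F_f^\eta=f\circ\Pi+\eta F_1+\eta^2F_2$ satisfies*
$$\mathbb EF_f^\eta(\theta-\eta g_\xi(\theta))-F_f^\eta(\theta)=\eta^3(\mathcal Gf)(\Pi(\theta))+O(\eta^4)\tag{11}$$
*on compact sets. For one worker with an admissible schedule and $T_3(n)\le T$,*
$$\mathbb Ef(\Pi(\theta_n))=(e^{T_3(n)\mathcal G}f)(\Pi(\theta_0))+O(\eta).\tag{12}$$
*In particular, $\mathbb E\|\Pi(\theta_n)-\Pi(\theta_0)\|^2=O(\eta+T_3(n))$.*

*Proof.* Let $F_0=f\circ\Pi$. By (4), $\mathcal A_1F_0=0$, and $\mathcal A_2F_0=b\cdot\nabla(f\circ\Psi)=0$ on $\Gamma$. Define
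$$w=(\mathcal A_2\mathcal R_1\mathcal A_2F_0+\mathcal A_3F_0)|_{\Gamma\cap\mathcal W},$$
$$F_1=\mathcal R_1\mathcal A_2F_0+(\mathcal R_2w)\circ\Phi,\qquad F_2=\mathcal R_1(\mathcal A_2F_1+\mathcal A_3F_0).$$
Then $\mathcal A_1F_1+\mathcal A_2F_0=0$. On $\Gamma\cap\mathcal W$,
$$\mathcal A_2F_1+\mathcal A_3F_0=w+b\cdot\nabla\mathcal R_2w=w\circ\Psi.$$
Hence $\mathcal A_1F_2+\mathcal A_2F_1+\mathcal A_3F_0=w\circ\Pi$ on $\mathcal W$. By (3), this gives (11) once we show that $w|_Z=\mathcal Gf$.

Extend $f$ smoothly. Put $v_\xi=\partial\Pi\,g_\xi$, which vanishes on $\Gamma$, and $\Xi=\mathbb E\,v_\xi v_\xi^\top$. Functions of $\Pi$ are constant along the gradient flow, so they factor out of $\mathcal R_1$. The chain rule then gives
$$\mathcal R_1\mathcal A_2F_0=\langle\nabla f\circ\Pi,\ \mathcal R_1\mathcal A_2\Pi\rangle+\tfrac12\langle\nabla^2f\circ\Pi,\ \mathcal R_1\Xi\rangle .$$
If $h$ vanishes on $\Gamma$, then $\mathcal A_2((k\circ\Pi)h)=(k\circ\Pi)\mathcal A_2h$ on $\Gamma$, because $v_\xi=0$ there. For the same reason, $\mathcal A_3F_0=\langle\nabla f,\mathcal A_3\Pi\rangle$ on $Z$. Thus
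$$w|_Z=\langle\nabla f,\mu\rangle+\tfrac12\langle\nabla^2f,\mathcal A_2\mathcal R_1\Xi\rangle.$$
Both $\Xi$ and $\partial\Xi$ vanish on $\Gamma$, and $\partial\varphi_s(z)=e^{-sQ}$. Differentiating under the integral in $\mathcal R_1$ gives
$$\mathcal A_2\mathcal R_1\Xi(z)=\mathbb E\big[\partial v_\xi(z)\,V\,\partial v_\xi(z)^\top\big]=D,\tag{13}$$
since $\partial v_\xi(z)=\partial\Pi(z)N_\xi$.

For (12), let $f_t=e^{(T_3(n)-T_3(t))\mathcal G}f$. These functions are bounded in $C^\infty$ by Lemma B.2. By (11), the expected increment of $F^{\eta_t}_{f_t}(\theta_t)$ is $O(\eta_t^4+|\eta_{t+1}-\eta_t|)$. These errors sum to $O(\eta)$. The last claim is the case $f=\|\cdot-\Pi(\theta_0)\|^2$. ∎

*Proof of Theorem 3.2(2).* Let $z_k=\Pi(\theta^k)$, and let $\bar z$ be the mean of these i.i.d. points. W.o.p. $\|\bar\theta^{(1)}-\bar z\|=\tilde O(\sqrt\eta)$. Since $\|z_k\|=r$,
$$\mathbb E(r-\|\bar z\|)\ge\frac{r^2-\mathbb E\|\bar z\|^2}{2r}=\frac{K-1}{2Kr}\big(r^2-\|\mathbb Ez_1\|^2\big).$$

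The diffusion generated by $\mathcal G$ and started at $z$ has total variance $t\operatorname{tr}D(z)+O(t^2)$ at time $t$. As it lies on the sphere, its mean has squared norm at most $r^2-ct$ for $t\le t_0$, uniformly in $z$.

Let $\rho_1=\min\{\rho,t_0\}$. Condition on worker 1 at a step after which the remaining mass lies in $[\rho_1/2,\rho_1]$. Apply (12) to the coordinate functions, and then Jensen's inequality. This gives $\|\mathbb Ez_1\|^2\le r^2-c\rho_1/2+O(\eta)$, and the claim follows. ∎

### B.4 Proof for Theorem 3.3

**Proof outline.** Equation (11) accounts for the local steps. The effect of averaging is a quadratic form in the workers' disagreement, so we need its covariance to leading order. Here $\rho=H\eta^3=\tau\eta$, and the claimed error is $\tilde O(\varepsilon)$.

**Lemma B.6 (Disagreement).** *Suppose $\operatorname{dist}(\theta_0,Z)=\tilde O(\varepsilon)$ and $\|\nu_0\|=\tilde O(\delta)$, and let $z=\Pi(\theta_0)$. There is a centered random vector $Y$, determined by the worker's minibatches and bounded by a power of $1/\eta$, such that w.o.p.*
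$$\theta_H=\psi_\tau(\Phi(\theta_0))+Y+\tilde O(\varepsilon\delta),\qquad \|Y\|=\tilde O(\delta).$$
*Moreover, $\mathbb EYY^\top=\eta(V+C_\tau)(z)+O(\eta\delta^2)$.*

*Proof.* By Lemma B.4, all iterates are w.o.p. within $\tilde O(\varepsilon)$ of $z$. Evaluate $Q,P,J,N_\xi$ at $z$, and define
$$\hat\nu_0=0,\qquad\hat\nu_{t+1}=(I-\eta Q)\hat\nu_t-\eta g_{\xi_t}(z),$$
$$\hat y=-\eta\sum_{t<H}e^{(H-1-t)\eta^2J}N_{\xi_t}\hat\nu_t,\qquad Y=\hat\nu_H+\hat y .$$

*Normal part.* We have $\nu_{t+1}=\nu_t-\eta(g_{\xi_t}-u_{\xi_t})(\theta_t)+O(\eta^2)$. The conditional mean of $(g_{\xi_t}-u_{\xi_t})(\theta_t)$ is $\nabla\mathcal L(\theta_t)=Q\nu_t+\tilde O(\varepsilon\|\nu_t\|)$. Its centered part differs from $g_{\xi_t}(z)$ by $\tilde O(\varepsilon)$. So $e_t=P_\perp\nu_t-\hat\nu_t$ obeys
$$e_{t+1}=(I-\eta Q)e_t+\tilde O(\eta\varepsilon\|\nu_t\|+\eta^2)+M_t,$$
with martingale differences $M_t=\tilde O(\eta\varepsilon)$.

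On the normal space, $\|I-\eta Q\|\le1-c\eta$. Unroll the recursion, and use (6) and Azuma's inequality. Also $P\nu_t=\tilde O(\varepsilon\|\nu_t\|)$, as follows by expanding $\Phi(\Phi(\theta_t)+\nu_t)=\Phi(\theta_t)$. Together these give
$$\|\nu_t-\hat\nu_t\|\le C\|\nu_0\|e^{-c\eta t}+\tilde O(\varepsilon\sqrt\eta).\tag{14}$$
At $t=H$ the first term is negligible, because $H\eta\ge\eta^{-\kappa}$.

*Tangential part.* The field $U_{s,\xi}$ vanishes on $\Gamma$ and has derivative $e^{sJ}N_\xi$ at $z$. Hence
$$U_{s,\xi}(\theta_t)=e^{sJ}N_\xi\nu_t+\tilde O(\varepsilon\|\nu_t\|).$$
By (6) and (14), the martingale term in (7) differs from $\hat y$ by a martingale with increments at most $C\eta\|\nu_0\|e^{-c\eta t}+\tilde O(\varepsilon\eta^{3/2})$. This difference is therefore $\tilde O(\sqrt\eta\|\nu_0\|+\varepsilon\sqrt\rho)=\tilde O(\varepsilon\delta)$. This proves the expansion of $\theta_H$. The bound on $\|Y\|$ follows from it, (6) and (8).

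*Covariance.* Summing a geometric series gives $\mathbb E\hat\nu_t\hat\nu_t^\top=\eta V+O(\eta^2+\eta e^{-c\eta t})$. The summands of $\hat y$ are martingale differences, so a Riemann sum gives
$$\mathbb E\hat y\hat y^\top=\eta C_\tau+O(\eta\rho+\eta^2).$$
Finally, $\mathbb E\hat\nu_H\hat y^\top$ is a sum of linear images of $\mathbb E[g_{\xi_t}(z)(N_{\xi_t}\hat\nu_t)^\top]$. These vanish because $\hat\nu_t$ is centered and independent of $\xi_t$. ∎

*Proof of Theorem 3.3.* By the chain rule and (5), the generator $\mathcal G_\tau$ of (1) satisfies
$$(1+\tau)\,\mathcal G_\tau f=\tau\,\mathcal Gf-\tfrac{K-1}{2K}\,\partial^2(f\circ\Pi)[V+C_\tau].$$
The right side depends only on $f|_Z$. The coefficients of $\mathcal G_\tau$ are bounded in $C^\infty$ uniformly in $\tau$, so Lemma B.2 applies uniformly.

Write $F=F^\eta_f$. In every round, Taylor expansion about the mean gives w.o.p.
$$F(\bar\theta^{(s+1)})=\frac1K\sum_kF(\theta^k)-\frac1{2K}\sum_k\partial^2F(\bar\theta^{(s+1)})\big[(\theta^k-\bar\theta^{(s+1)})^{\otimes2}\big]+\tilde O(\delta^3).\tag{15}$$

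Let $s\ge s_0$, with $s_0$ as in the proof of Theorem 3.2(1). W.o.p. $\bar\theta^{(s)}$ satisfies the hypotheses of Lemma B.6. Condition on such a point, and put $z=\Pi(\bar\theta^{(s)})$. We estimate the terms of (15).

- Summing (11) over the round gives $\mathbb EF(\theta^k)=F(\bar\theta^{(s)})+\rho\,\mathcal Gf(z)+\tilde O(\varepsilon\rho)$.
- We have $\partial^2F(\bar\theta^{(s+1)})=\partial^2(f\circ\Pi)(z)+\tilde O(\varepsilon)$.
- By Lemma B.6, $\theta^k-\bar\theta^{(s+1)}=Y_k-\bar Y+\tilde O(\varepsilon\delta)$, where the $Y_k$ are i.i.d. with average $\bar Y$. Also $\mathbb E(Y_k-\bar Y)^{\otimes2}=(1-\frac1K)\mathbb EYY^\top$.

Since $\delta^2=\eta(1+\tau)$, these estimates give
$$\mathbb E\big[F(\bar\theta^{(s+1)})\mid\bar\theta^{(s)}\big]-F(\bar\theta^{(s)})=\delta^2\,\mathcal G_\tau f(z)+\tilde O(\varepsilon\delta^2).\tag{16}$$
For $s<s_0$, (11) and (15) give (16) with the weaker error $\tilde O(\delta^2)$.

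Fix $R\le T/\delta^2$ and let $f_s=e^{(R-s)\delta^2\mathcal G_\tau}f$. On compact sets,
$$F^\eta_{f_{s+1}}-F^\eta_{f_s}=-\delta^2(\mathcal G_\tau f_{s+1})\circ\Pi+O(\delta^4).$$
Apply (16) to $f_{s+1}$, and telescope $\mathbb EF^\eta_{f_s}(\bar\theta^{(s)})$. The generator terms cancel. The total error is
$$\tilde O(R\varepsilon\delta^2+s_0\delta^2+\eta)=\tilde O(\varepsilon),$$
because $s_0\delta^2=\tilde O(\delta^4/\rho)=\tilde O(\varepsilon^2)$. Formula (2) follows from Lemma B.3. ∎

## C Supplementary Materials for Section 4

### C.1 Proof for Theorem 4.1

On $\Gamma$ we have $\Sigma=(\sigma_0^2/B_{\rm loc})\nabla^2\mathcal L$, where $B_{\rm loc}$ is the local batch size. So Assumptions 3.1–3.3 hold with label noise and $Z=\Gamma$.

*The limiting flow finds a global maximizer.* The gradient flow of $\mathcal L$ has the form $\dot W=A(t)W$ with $A$ decaying exponentially. Hence $\Phi(W_0)$ has rank $d$.

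Let $W(t)$ be the flow of (2) with $\tau=0$, started at $\Phi(W_0)$. Up to a constant time change, it reads
$$\dot W=S(W)W,\qquad S(W)=\nabla\mathcal D(WW^\top)-\sum_i\lambda_i(W)\,x_ix_i^\top,$$
with smooth multipliers $\lambda_i$. A gradient trajectory of an analytic function on a compact analytic manifold converges (Łojasiewicz, 1984). So $W(t)\to W_\infty$, and $S_\infty=S(W_\infty)$ satisfies $S_\infty W_\infty=0$.

We claim that $S_\infty\preceq0$. The columns of $W(t)$ span the solution space of $\dot v=S(W(t))v$, since $W(0)$ has rank $d$. So all solutions are bounded.

Suppose $S_\infty$ has positive eigenvalues. Let $\lambda$ be the least of them, and let $P_+$ project onto their eigenspaces. Set $q=\|P_+v\|^2-\|(I-P_+)v\|^2$. For large $t$ we have $\|S(W(t))-S_\infty\|\le\lambda/4$. Whenever $q\ge0$, this gives
$$\dot q\ge2\lambda\|P_+v\|^2-\tfrac\lambda2\|v\|^2\ge\lambda q .$$
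A solution with $q>0$ at a large time is therefore unbounded, which is a contradiction.

Put $M_\infty=W_\infty W_\infty^\top$. The function $\mathcal D$ is concave, so for every $M\in\mathcal S$,
$$\mathcal D(M)-\mathcal D(M_\infty)\le\langle S_\infty,M-M_\infty\rangle=\langle S_\infty,M\rangle\le0 .$$

*Part 1.* Choose $T$ such that $W(T)W(T)^\top$ is within $\epsilon_0/2$ of $M_\infty$. For $\tau\le1$, the coefficients of $(1+\tau)\mathcal G_\tau$ differ by $O(\tau)$ from those of the ascent flow. Apply Theorem 3.3 with horizon $2T$ and $f=\|\cdot-W(T)\|^2$, and compare the two semigroups by Duhamel's formula. After $\lfloor T/\eta\rfloor$ rounds,
$$\mathbb E\|\Pi(\bar W)-W(T)\|^2\le C_T\alpha_0^2+o(1).$$
By Theorem 3.2(1), $\bar W-\Pi(\bar W)=o(1)$ w.o.p. Take $\alpha_0$ small and use Markov's inequality.

*Part 2.* The run has total mass at most $T\alpha_0^2$, which we may take below 1. Lemma B.5 gives
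$$\mathbb E\|\Pi(W)-\Phi(W_0)\|^2\le C(T\alpha_0^2+\eta).$$
The mass is also at least $T\eta^{1-\kappa}/2$, so $W-\Pi(W)=o(1)$ w.o.p. Since $b=0$, the constants depend only on $\mathcal L$, $W_0$ and bounds on the derivatives of the minibatch losses. These bounds are uniform in the batch size. Decrease $\alpha_0$ and use Markov's inequality again.

*The minimax claim.* Let $G=XMX^\top$. As $M$ ranges over $\mathcal S$, $G$ ranges over all positive semidefinite matrices with diagonal $y$. By the Schur product theorem,
$$(XX^\top)\circ G\succeq\lambda_{\min}(XX^\top)\operatorname{diag}(y)\succ0,$$
which gives independence of the gradients. The diagonal of $(XX^\top)\circ G$ is fixed, and $XX^\top$ has no zero entry. Hadamard's inequality thus shows that the unique maximizer has $G^\circ=\operatorname{diag}(y)$.

Write $x=X^\top\omega/\sqrt n$ with $\omega$ standard Gaussian. Since $G-G^*$ has zero diagonal, the test error is $\frac2{n^2}\|G-G^*\|_F^2$. From $(G^*_{ij})^2\le y_iy_j$, we get
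$$\mathrm{Risk}(M^\circ)\le\tfrac2{n^2}\sum_{i\ne j}y_iy_j.$$
Now average over the teachers $G^*=vv^\top$, where $v_i=\pm\sqrt{y_i}$ with independent uniform signs. This gives
$$\mathrm{Risk}(M)\ge\tfrac2{n^2}\sum_{i\ne j}\big(y_iy_j+G_{ij}^2\big),$$
which proves the claim. ∎

### C.2 Proofs for Proposition 4.2 and Corollary 4.3

*Proof of Proposition 4.2.* By nondegeneracy, $\Gamma$ and $Z$ are locally the full zero sets of $\nabla\mathcal L$ and $b$. Both fields are equivariant under $e^{t\Omega}$, so $\Omega z\in T_zZ$. Under either hypothesis, $\partial\Pi(z)$ is the orthogonal projection onto $T_zZ$.

Suppose $D(z)=0$. By (13), $\partial v_\xi(z)$ vanishes almost surely on the range of $V$, which contains the range of $\Sigma$. So for independent $\xi,\xi'$, almost surely at $z$,
$$0=\partial v_{\xi'}g_\xi-\partial v_\xi g_{\xi'}=\partial\Pi\,\big(\partial g_{\xi'}\,g_\xi-\partial g_\xi\,g_{\xi'}\big).$$
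The vector in parentheses is therefore orthogonal to $\Omega z$.

Invariance gives $\langle\Omega\theta,g_{\xi'}(\theta)\rangle=0$ for all $\theta$. Differentiating along $g_\xi$ gives $\langle\Omega z,\partial g_{\xi'}g_\xi\rangle=-\langle\Omega g_\xi,g_{\xi'}\rangle$. Exchange $\xi$ and $\xi'$ and subtract. We obtain $\langle\Omega g_\xi,g_{\xi'}\rangle=0$ almost surely, so $\Sigma\Omega\Sigma=0$. ∎

*Proof of Corollary 4.3.* The excess test loss is $\frac12\|W_1W_2^\top-I\|_F^2$. The product map is a submersion on $\Gamma=\{W_1W_2^\top=I\}$. Put $h_{ij}=(W_1W_2^\top)_{ij}$. On $\Gamma$,
$$B_{\rm loc}\Sigma=\sum_{i,j}\nabla h_{ij}\nabla h_{ij}^\top=\nabla^2\mathcal L,$$
so this is label noise.

In the polar decomposition $W_1=A^{1/2}O$, the trace of the Hessian is $d\operatorname{tr}(A+A^{-1})$. It has a nondegenerate minimum at $A=I$. Hence Assumption 3.3 holds for the stated $Z$, which lies on the sphere with $r^2=2d$.

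For skew-symmetric $\Omega_0$, the map $\Omega(W_1,W_2)=(W_1\Omega_0,W_2\Omega_0)$ generates a symmetry of every loss. Let $w_1,w_2$ be the first two rows of $W_2$. Then $\langle\Omega\nabla h_{11},\nabla h_{12}\rangle=w_1^\top\Omega_0w_2$, which is nonzero for a suitable $\Omega_0$. By Proposition 4.2, $D\ne0$ on $Z$.

Finally, $\operatorname{tr}(I-W_1W_2^\top)\ge\frac12(r^2-\|\theta\|^2)$ for $\theta=(W_1,W_2)$. By Cauchy–Schwarz, the excess loss is at least $\frac14(r-\|\theta\|)_+^2$. Both claims follow from Theorem 3.2, the second by Jensen's inequality. ∎
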